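# Limits of Per-Realization Conditions for Equilibrium Learning in Stochastic Parallel Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Lok proved that stochastic gradient play learns the unique Nash equilibrium of the power control game on fading parallel Gaussian interference channels, provided that every channel realization satisfies a positive definiteness condition. Their condition is stricter than the static one by a factor of the order of the signal-to-noise ratio. We show that this factor is unavoidable for arbitrary fading laws. Let the received power be at most $S$ times the noise power, and let $\theta$ bound the numerical radius of the matrix of cross-to-direct gain ratios. The threshold for static channels is $\theta=1$. Under fading it is exactly $\theta=1/(1+S)$, for every $S>0$. Above this value there are games with exponentially many equilibria and games in which gradient play almost surely fails to converge to the unique equilibrium. Moreover, approximating an equilibrium to a small constant accuracy is PPAD-hard. We deduce this from a dichotomy: any one non-monotone gain matrix, used as the only source of interference, produces these failures (hardness is for rational matrices). The constructions use fading that is correlated across links, deep fades, and user-dependent spectral masks.

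## I. Introduction

Power control over parallel Gaussian interference channels has been studied as a noncooperative game since the work of Yu, Ginis and Cioffi [2]. For static channels, weak interference is well understood. If the matrix of cross-to-direct gain ratios has spectral radius below one, the Nash equilibrium (NE) is unique and the iterative water-filling algorithm (IWFA) finds it [3], [4], [5]. The signal-to-noise ratio (SNR) does not enter this condition.

Lin and Lok [1] considered random gains, with users who fix their powers and maximize expected rates. They proved convergence of a projected stochastic gradient method, SDLA-I, when a matrix $\Gamma$ is positive definite in almost every realization. The assumption has the attraction of saying nothing else about the fading law. However, $\Gamma$ multiplies each gain ratio by roughly $1+\mathrm{SNR}$. At 30 dB it therefore tolerates about a thousand times less interference than the static theory does. One might suspect that this loss comes from the proof.

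In this paper we show that it does not. Theorem 2 states that, in the worst case over fading laws, the interference threshold falls from $1$ to exactly $1/(1+S)$, where $S$ bounds the ratio of received power to noise. Beyond this threshold, uniqueness, convergence of SDLA-I and (unless PPAD is easy) efficient computation can each fail. They can fail even though IWFA solves every individual realization in two rounds. In particular, the assumption $\Gamma\succ0$ cannot be relaxed to $\Gamma+\delta\,\mathrm{Id}\succ0$ for any $\delta>0$.

The threshold follows from a more general statement, Theorem 1. Fix a single-channel gain matrix $h$, and consider fading games in which all interference consists of disjoint copies of $h$. If $h$ is monotone, these games have convex equilibrium sets and can be solved approximately in polynomial time. If it is not, they exhibit all three failures, with hardness stated for rational $h$. Our examples use correlated fading and spectral masks that may vanish on some channels. Both are allowed in [1].

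Other work on fading includes the multiple access case, which is a potential game [6], and games in which powers adapt to the channel state, where heuristics are proposed for non-monotone instances [7]. We are not aware of an earlier converse to the condition of [1].

The closest results in form concern other models. Chen, Paparas and Yannakakis [8] proved PPAD-hardness for markets built from any non-monotone family of utilities together with linear utilities, and Rubinstein [9] extended this to constant accuracy. Harks [10] showed that, for atomic splittable congestion games, the curvature condition behind monotonicity also governs uniqueness for whole classes of costs. Our construction is also guided by the principle that a non-passive device can be destabilized by a passive environment [11]. The new step here is to build that environment out of time sharing and power budgets alone. We also use Jordan's three-player cycle [12], Pemantle's nonconvergence theorem [13], and the Pure-Circuit problem [14].

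Section II gives the model. Section III develops the construction and states the dichotomy. Section IV derives the threshold, Section V evaluates it numerically, and Section VI concludes. All proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ users and $K$ channels. The gain from transmitter $j$ to receiver $i$ on channel $k$ is $g_{ij}^k\ge0$, and direct gains are positive. The array $G$ of all gains is bounded and is drawn independently in each time slot. A value of $G$ is called a *realization* or *state*. We normalize the noise powers to one and the spectral masks to $\bar p_j^k\in[0,1]$. User $j$ chooses from

$$\Phi_j=\Big\{p_j:\ 0\le p_j^k\le\bar p_j^k,\ \sum_kp_j^k\le P_j\Big\},\qquad \max_k\bar p_j^k<P_j<\sum_k\bar p_j^k .$$

Put $\Phi=\prod_j\Phi_j$. For a square matrix, $A\succeq0$ means $x^TAx\ge0$ for all $x$, and $A\succ0$ means strict inequality for $x\ne0$.

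### B. Game Theoretical Formulation

The utility of user $j$ and its marginal rates in realization $g$ are

$$\bar R_j(p)=\mathbb E\sum_k\ln\Big(1+\frac{G_{jj}^kp_j^k}{1+\sum_{i\ne j}G_{ji}^kp_i^k}\Big),\qquad s_j^k(p\,|\,g)=\frac{g_{jj}^k}{1+\sum_ig_{ji}^kp_i^k}.$$

Write $\bar s=\mathbb E\,s$. A profile is an $\varepsilon$-NE if no user can gain more than $\varepsilon$ by deviating. By concavity, $p$ is an NE if and only if $\bar s(p)^T(z-p)\le0$ for all $z\in\Phi$. Such a variational inequality has a solution whenever the map is continuous and the set is compact and convex [15].

With error-free feedback and common step sizes, SDLA-I is

$$p(n+1)=\mathcal P_\Phi\big[p(n)+a_n\,s(p(n)\,|\,G(n+1))\big].\tag{1}$$

Throughout, $a_n=a(n+1)^{-\kappa}$ with $a>0$ and $1/2<\kappa\le1$. These steps satisfy the assumptions of [1, Theorem 1]. That theorem gives almost sure convergence to the unique NE if $\Gamma\succ0$ almost surely, where

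$$\Gamma_{ii}=1,\qquad \Gamma_{ij}=-\max_k\frac{g_{ij}^k}{g_{jj}^k}\Big(1+\sum_lg_{jl}^k\bar p_l^k\Big)\quad(i\ne j).$$

**Definition 1.** We consider three ways in which a class of games can fail.

- **(F1)** For some $c>0$, it contains games with arbitrarily large $N$ whose NE set has at least $2^{cN}$ connected components.
- **(F2)** It contains a game with a unique NE in which (1) almost surely does not converge, for every starting point and all $a,\kappa$ as above.
- **(F3)** For some constant $\varepsilon>0$, finding an $\varepsilon$-NE in the class is PPAD-hard, even when the fading law is given explicitly and the numbers of channels and states are bounded by constants.

## III. Games Built from One Gain Pattern

A *pattern* is a nonnegative $d\times d$ matrix $h$ with positive diagonal. Its indices are called *roles*, and $h_*=\min_ih_{ii}$. The negative Jacobian of its marginal rates at the power vector $q$ is

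$$J(q)_{ij}=\frac{h_{ii}h_{ij}}{(1+\sum_lh_{il}q_l)^2}.$$

The pattern is *monotone* if $J(q)\succeq0$ for all $q\in[0,1]^d$.

**Definition 2.** An *$h$-realization* consists of pairwise disjoint groups of $d$ users, each with one channel on which the gains within the group form a copy of $h$. All other cross gains are zero, and all other direct gains lie in $(0,h_*]$. The class $\mathcal C(h)$ consists of the games whose fading law is supported on finitely many $h$-realizations.

### A. Linear Models

We first reduce the design of games in $\mathcal C(h)$ to linear algebra. A *layout* is a finite set $\mathcal L$ of user–channel pairs, called *ports*, in which every user has at least two ports. Each port $\ell$ has a *level* $q_\ell\in(0,1)$ and a *headroom* $m_\ell>0$. Define

$$T=\{u\in\mathbb R^{\mathcal L}:\ u\text{ sums to zero over the ports of each user}\},\qquad U=\{u\in T:\ u\le m\}.$$

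The polytope $U$ is a product of polytopes $U_j$, one for each user.

An *event* $E$ is of one of two kinds, and has an $\mathcal L\times\mathcal L$ matrix $J_E$.

- A *solo event* consists of one port $\ell$. The only nonzero entry of $J_E$ is $h_*^2/(1+h_*q_\ell)^2$, in position $(\ell,\ell)$.
- A *pattern event* assigns some ports of one channel to distinct roles and gives each remaining role a level in $(0,1)$. Let $q\in(0,1)^d$ list the levels of all roles. Then $J_E$ is the principal submatrix of $J(q)$ on the assigned roles, placed on the corresponding ports.

A *linear model* consists of a layout, finitely many events with weights $w_E>0$, and a vector $b\in\mathbb R^{\mathcal L}$. Its field is

$$F(u)=b-Au,\qquad A=\sum_Ew_EJ_E.$$

A family of linear models is *bounded* if the number of channels and the number of events per user are bounded, and all levels, headrooms, weights and entries of $b$ come from one finite set.

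**Lemma 1.** *Fix a bounded family. For all sufficiently small $\eta>0$, each of its models yields a game in $\mathcal C(h)$ with $O(1)$ channels, $O(1)$ states and fewer than $d$ additional users per event. There are an injective affine map $u\mapsto p(u)$ from $U$ to $\Phi$ and a smooth map $\tilde F:U\to\mathbb R^{\mathcal L}$ with the following properties.*

*(i) All entries of $\tilde F-F$ and of its derivative are $O(\eta)$ on $U$.*

*(ii) The NE are exactly the points $p(u)$ with $\tilde F(u)^T(z-u)\le0$ for all $z\in U$.*

*(iii) From an $\varepsilon$-NE with $\varepsilon\le1$, one can compute $u\in U$ such that $\tilde F_j(u)^T(z_j-u_j)\le C_\eta\sqrt\varepsilon$ for every user $j$ of the layout and all $z_j\in U_j$.*

*The constants depend only on $h$ and the family, and $C_\eta$ also on $\eta$.*

*Proof.* See Appendix A.

### B. Cells

The next lemma turns any violation of monotonicity into a small network with exactly one neutral direction. Copies of this network can then be coupled at will.

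**Lemma 2.** *Let $h$ be non-monotone. There are a layout, called a* cell, *a positive combination $M$ of event matrices that includes a solo event at every port, and a vector $e\in T$ with the following properties.*

*(i) $M\succeq0$, and $e^TMu=0$ for all $u\in T$.*

*(ii) For $u\in T$, we have $Mu\perp T$ if and only if $u\in\mathbb Re$.*

*(iii) $m_\ell=|e_\ell|>0$ for all $\ell$. In particular, $\alpha e\in U$ if and only if $|\alpha|\le1$.*

*(iv) Take copies of the cell indexed by a finite set $V$, with disjoint users and common channels, and let $e_v$ be the vector $e$ in copy $v$. For every real $V\times V$ matrix $W$ there is a nonnegative combination $C$ of event matrices with $e_v^TCe_w=-W_{vw}$ for all $v,w$. Each nonzero entry $W_{vw}$ contributes $O(1)$ events, which involve only cells $v$ and $w$. Their weights depend only on the value of the entry and on whether $v=w$.*

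*If $h$ and $W$ are rational, all these data can be taken rational.*

*Proof.* See Appendix B.

From now on, $T$ and $U$ refer to a single cell. Given $W$, a vector $\beta\in\mathbb R^V$ and $\nu>0$, define the *network* $(W,\beta,\nu)$ to be the linear model on $U^V$ with

$$A=\bigoplus_{v\in V}M+\nu C,\qquad b=\nu\sum_v\beta_v\,\frac{e_v}{\|e\|^2}.$$

For small $\nu$ it behaves like a game with one variable $\alpha_v\in[-1,1]$ per cell and with field

$$f(\alpha)=\beta+W\alpha .$$

To state this precisely, put $U^0=U$ and $U^\pm=\{u\in U:\pm e^Tu\ge\|e\|^2/2\}$. Correspondingly, put $I^0=[-1,1]$ and $I^\pm=\pm[1/2,1]$.

**Lemma 3.** *Let the entries of $W$ and $\beta$ come from a fixed finite set, and let $W$ have boundedly many nonzero entries in each row and column. For each $\delta>0$ there is $\nu_0>0$, independent of $|V|$, such that the following holds for $\nu\le\nu_0$. Suppose that $\sigma\in\{0,+,-\}^V$ and that, for every $v$,*

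$$u_v\in U^{\sigma_v},\qquad F_v(u)^T(z-u_v)\le\nu^2\quad\text{for all }z\in U^{\sigma_v}.\tag{2}$$

*Let $\alpha_v\in I^{\sigma_v}$ minimize $\|u_v-\alpha_ve\|$. Then, for every $v$,*

$$\|u_v-\alpha_ve\|\le\delta\|e\|,\qquad f_v(\alpha)(\alpha'-\alpha_v)\le\delta\quad\text{for all }\alpha'\in I^{\sigma_v}.\tag{3}$$

*Proof.* See Appendix C.

### C. The Dichotomy

**Theorem 1.** *Let $h$ be a pattern.*

*(i) If $h$ is monotone, every game in $\mathcal C(h)$ has a convex NE set. An $\varepsilon$-NE can be found with $\mathrm{poly}(N,K,1/\varepsilon)$ evaluations of $\bar s$ and projections onto $\Phi$.*

*(ii) If $h$ is not monotone, $\mathcal C(h)$ exhibits (F1) and (F2). If $h$ is also rational, $\mathcal C(h)$ exhibits (F3).*

*Proof.* See Appendix D. Part (i) is standard, and the contribution is part (ii).

**Remark 1.** Consider a sufficient condition that is tested on each realization separately. Suppose that whenever it accepts a single-channel network $h$, it accepts all $h$-realizations. The spectral radius condition of [4] is of this kind, and so is $\Gamma\succ0$ evaluated at unit masks. If such a condition guarantees a connected NE set for all fading laws, budgets and masks, then by Theorem 1 every $h$ that it accepts is monotone. Thus no argument of another type can take such a condition beyond monotonicity.

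**Remark 2.** In a static channel, a user's marginal rate determines its own curvature, since $-\partial s_j^k/\partial p_j^k=(s_j^k)^2$. Fading breaks this link. Rare strong states can supply the curvature while frequent deep fades adjust the marginal rate. Lemma 1 exploits this freedom.

## IV. The Interference Threshold under Fading

For a realization $g$, define

$$H_{ii}=0,\qquad H_{ij}=\max_k\frac{g_{ij}^k}{\min(g_{ii}^k,g_{jj}^k)}\quad(i\ne j).$$

This matrix dominates both the ratios used in the static theory and those used in $\Gamma$. Let $\mathcal D(S,\theta)$ be the class of games in which, almost surely,

$$\sum_jg_{ij}^k\le S\ \text{ for all }i,k,\qquad \lambda_{\max}\Big(\frac{H+H^T}2\Big)\le\theta .$$

Since $H$ is nonnegative, the eigenvalue above is its numerical radius.

The extremal patterns are stars. The *star* $(r,S_0,t)$ has one hub and $r^2$ leaves. All its direct gains equal $S_0$, the hub reaches each leaf's receiver with gain $t$, and there are no other cross gains.

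**Proposition 1.** *The star $(r,S_0,t)$ is non-monotone if $rt(1+S_0)>2S_0(1+t)$. All games built from it lie in $\mathcal D\big(S_0+t,\ rt/(2S_0)\big)$.*

*Proof.* See Appendix E.

**Theorem 2.** *Let $S,\theta>0$.*

*(i) If $\theta<1$, every static game in $\mathcal D(S,\theta)$ has a unique NE, and IWFA converges to it.*

*(ii) If $\theta<1/(1+S)$, every game in $\mathcal D(S,\theta)$ has a unique NE, and (1) converges to it almost surely.*

*(iii) If $\theta>1/(1+S)$, then $\mathcal D(S,\theta)$ exhibits (F1), (F2) and (F3). This remains true if every realization must satisfy $H^2=0$ and every interference-to-noise ratio must lie below a prescribed positive number.*

*Proof.* See Appendix E. Parts (i) and (ii) restate results of [4] and [1].

**Remark 3.** Every game in $\mathcal D(S,\theta)$ satisfies $x^T\Gamma x\ge(1-(1+S)\theta)\|x\|^2$ almost surely. Hence, for any $\delta>0$, all three failures occur among games with $\Gamma+\delta\,\mathrm{Id}\succ0$ almost surely.

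**Remark 4.** The static threshold is also sharp. Two identical users on two channels with all gains equal have $\theta=1$ and a continuum of NE. So the two thresholds differ by exactly the factor $1+S$.

**Remark 5.** Property (F2) concerns the iterates of SDLA-I and not their averages. Property (F3) applies to every polynomial-time scheme, including the averaged algorithm SDLA-II of [1] run for polynomially many slots. No such scheme reaches an $\varepsilon$-NE with high probability throughout the class unless PPAD has randomized polynomial-time algorithms. The constants in (F1) and (F3) depend on $S$ and $\theta$, and we have not optimized them.

## V. Numerical Example

The choice $t=2/(r-2)$ with $r\ge3$ satisfies Proposition 1 at every SNR. The table lists three such stars at $S_0=1000$, that is, at 30 dB. The entries follow from $S=S_0+t$ and $\theta=rt/(2S_0)$.

| $r$ | Users in the star | Interference-to-noise ratio $t$ | $\theta$ | $(1+S)\theta$ |
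|---|---|---|---|---|
| 3 | 10 | 2 | 0.003 | 3.009 |
| 12 | 145 | 0.2 | 0.0012 | 1.201 |
| 102 | 10405 | 0.02 | 0.00102 | 1.021 |

In the first row, every row sum and column sum of $H$ is at most $0.018$. Each realization, viewed as a static game, is solved by two rounds of IWFA, since the hubs receive no interference. Nevertheless, fading among such realizations produces (F1), (F2) and (F3).

## VI. Conclusion

For arbitrary fading laws, the SNR factor in the condition of Lin and Lok is necessary, with its exact constant. More generally, any single non-monotone gain pattern can be assembled into fading games with many equilibria or with non-convergent gradient play and, if it is rational, into PPAD-hard games. A theory that goes further must restrict the fading law or the masks. Our examples say nothing about independently fading links.

## Appendix A: Proof of Lemma 1

*Users of the layout.* Give port $\ell$ the mask $q_\ell+\eta m_\ell$, and give each user a budget equal to the sum of its levels. The user's other masks are zero, and the corresponding direct gains are $h_*$. For small $\eta$, the masks are below one and the budget lies strictly between the largest mask and the sum of the masks. The strategies that exhaust the budget are then exactly $q_j+\eta u_j$ with $u_j\in U_j$, and they are positive on all ports.

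*Anchors.* Add one spare channel. For each pattern event and each unassigned role, of level $\rho$ say, add a new user called an *anchor*. It has mask $\rho$ on the event's channel and on the spare channel, mask zero elsewhere, and budget $3\rho/2$. Its direct gain on the spare channel is

$$\gamma=\frac{h_*}{2(1+\max_i\sum_jh_{ij})}\le\frac12 .$$

Its other direct gains are $h_*$, except when it plays its role.

In every state, the anchor's marginal rates $s_1$ on the event's channel and $s_2$ on the spare channel satisfy

$$s_1\ge2\gamma,\qquad \gamma/2\le s_2\le\gamma .\tag{4}$$

By concavity, playing $(p_1,p_2)$ instead of $(\rho,\rho/2)$ loses at least

$$\gamma(\rho-p_1)+\tfrac\gamma2\big(\tfrac{3\rho}2-p_1-p_2\big).\tag{5}$$

So $(\rho,\rho/2)$ is strictly dominant. Let $p(u)$ be the profile in which the anchors play these strategies and port $\ell$ has power $q_\ell+\eta u_\ell$.

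*Fading law.* Color the events so that events of one color have equal weight and no common user. In a bounded family, a greedy coloring uses $O(1)$ colors. A color of weight $w$ defines a state of probability $\eta^2w$ in which its events are *active*. The remaining probability goes to a *base state* with no active event.

An active pattern event puts a copy of $h$ on its ports and anchors. An active solo event gives its port the direct gain $h_*$. A port $\ell$ that is in no active event has direct gain $\eta^2c_\ell$, with $c_\ell$ defined below. All other cross gains vanish.

Let $\psi_{E,\ell}(x)$ be the marginal rate at port $\ell$ when $E$ is active, the ports have powers $q+x$, and the anchors are at their levels. Its gradient at $x=0$ is row $\ell$ of $-J_E$. Set

$$c_\ell=\Lambda+\eta b_\ell-\sum_{E\ni\ell}w_E\,\psi_{E,\ell}(0),$$

where $\Lambda$ is a fixed integer large enough that $c_\ell\ge1$ for all $\eta\le1$. For small $\eta$ we have $\eta^2c_\ell<h_*$, so the game is in $\mathcal C(h)$. It has rational data if $h$, $\eta$ and the model do.

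*The field.* With $w_\ell=\sum_{E\ni\ell}w_E$,

$$\bar s_\ell(p(u))=\eta^2\sum_{E\ni\ell}w_E\,\psi_{E,\ell}(\eta u)+\frac{(1-\eta^2w_\ell)\,\eta^2c_\ell}{1+\eta^2c_\ell(q_\ell+\eta u_\ell)} .$$

Define $\tilde F$ by

$$\bar s_\ell(p(u))=\eta^2\Lambda+\eta^3\tilde F_\ell(u).\tag{6}$$

Then

$$\tilde F_\ell(u)=b_\ell+\sum_{E\ni\ell}w_E\,\frac{\psi_{E,\ell}(\eta u)-\psi_{E,\ell}(0)}{\eta}+O(\eta),$$

where the derivative of the remainder is also $O(\eta)$. Taylor's theorem gives (i).

Rates increase strictly with a user's own powers, so every best response exhausts the budget. The constant term in (6) is orthogonal to $T$. Concavity now gives (ii).

For (iii), allow constants to depend on $\eta$. In an $\varepsilon$-NE, (5) places the anchors within $O(\varepsilon)$ of their dominant strategies. Marginal rates on ports are bounded below, so each unused budget is $O(\varepsilon)$. Move the anchors to their dominant strategies and fill the budgets, obtaining a profile $p(u)$.

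The rate of a user depends on boundedly many coordinates and has bounded first and second derivatives. Hence $p(u)$ is an $O(\varepsilon)$-NE. Considering the deviation to $u_j+\sqrt\varepsilon(z_j-u_j)$ gives

$$\eta^4\sqrt\varepsilon\,\tilde F_j(u)^T(z_j-u_j)\le O(\varepsilon),$$

which is (iii). ∎

## Appendix B: Proof of Lemma 2

*Step 1: An asymmetric pair of roles.* Suppose that $J(q)$ were symmetric for all $q$. Write $Y_i=1+\sum_lh_{il}q_l$, so that $h_{ii}h_{ij}Y_j^2=h_{jj}h_{ji}Y_i^2$ identically. If $h_{ij}>0$, then $Y_i/Y_j$ is constant, and it equals one at $q=0$. Thus rows $i$ and $j$ of $h$ coincide.

It follows that, on each connected component of the interference graph, $h_{ij}=h_{jj}$ and all $Y_i$ equal a common value $Y$. The corresponding block of $J$ is $(h_{ii}h_{jj}/Y^2)_{ij}\succeq0$. This contradicts non-monotonicity.

After relabeling the roles, we may therefore assume that $J_{12}-J_{21}$ is a nonzero rational function. In particular, $h_{12}+h_{21}>0$. Failure of $J(q)\succeq0$ is an open condition. So we can choose a rational $q^\circ\in(0,1)^d$ such that $J(q^\circ)\not\succeq0$ and $J_{12}\ne J_{21}$ at every coordinate permutation of $q^\circ$.

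*Step 2: A critical matrix.* Let $\mathcal I$ be a minimal set of roles for which the principal submatrix $J_{\mathcal I}$ of $J(q^\circ)$ is not positive semidefinite. Then $|\mathcal I|\ge2$. Let $-\lambda<0$ be the least eigenvalue of the symmetric part of $J_{\mathcal I}$.

By minimality, no eigenvector for $-\lambda$ has a zero entry. This also forces the eigenvalue to be simple. Let $x^\circ$ be an eigenvector. Since $J_{\mathcal I}$ has nonnegative entries, $x^\circ$ has entries of both signs.

Consider ports $i\in\mathcal I$ on one channel, with levels $q^\circ_i$. Then $J_{\mathcal I}$ is an event matrix. For $i<j$ in $\mathcal I$, let $E^{ij}$ be the matrix of the event that puts port $i$ in role 1 and port $j$ in role 2, and uses the remaining coordinates of $q^\circ$ as the other levels. It is supported on $\{i,j\}^2$, and $E^{ij}_{ij}\ne E^{ij}_{ji}$ by Step 1.

For small $t_{ij}>0$ and $x$ near $x^\circ$, put

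$$M_0=J_{\mathcal I}+\sum_{i<j}t_{ij}E^{ij}+D,$$

where $D$ is the unique diagonal matrix for which $(M_0+M_0^T)x=0$. At $t=0$ and $x=x^\circ$, we have $D=\lambda\,\mathrm{Id}$. By continuity, the following hold nearby:

- $D$ has positive diagonal, so it is a positive combination of solo event matrices;
- $M_0+M_0^T$ is positive semidefinite with kernel $\mathbb Rx$;
- $x$ has no zero entry, has entries of both signs, and satisfies $x^TJ_{\mathcal I}x<0$.

Fix such a rational $x$. As $t$ varies, $Q=(M_0-M_0^T)/2$ ranges over an open set of skew-symmetric matrices. Each $(Qx)_i$ is a nonzero linear functional of $Q$. We can thus choose $t$ so that $Q$ is rational and

$$y=M_0x=Qx$$

has no zero entry. Scale $x$ so that $y$ is an integer vector. Note that $x^Ty=0$.

*Step 3: The cell.* Let $L=\sum_i|y_i|\ge2$. Choose a map $\iota:\mathbb Z_L\to\mathcal I$ that takes each value $i$ exactly $|y_i|$ times. Index both channels and users by $\mathbb Z_L\times\{\pm1\}$.

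For each $l\in\mathbb Z_L$, channel $(c,\sigma)$ has a port of *type* $i=\iota(l)$. This port belongs to user $(c+l,\ \sigma\operatorname{sgn}y_i)$, has level $q_i^\circ$, and has $e$-coordinate $\sigma x_i$.

The ports of a channel belong to distinct users. User $(c',\tau)$ has exactly one port for each $l$, and these ports lie on distinct channels. Its $e$-coordinates sum to

$$\tau\sum_i|y_i|\operatorname{sgn}(y_i)\,x_i=\tau\,x^Ty=0 .$$

Thus $e\in T$. Keep only the connected component of channel $(0,+1)$ in the user–channel incidence graph, and set $m_\ell=|e_\ell|$. Since $e$ has entries of both signs, (iii) holds.

A *transversal* of a channel is a choice of one port of each type. On each channel, let $M$ be the average, over all transversals, of $M_0$ placed on the transversal. Then $M$ is a positive combination of event matrices, $M\succeq0$, and $(M+M^T)e=0$.

A port of type $i$ lies in a fraction $1/|y_i|$ of the transversals. If it is on channel $(c,\sigma)$ and belongs to user $(c',\tau)$, then

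$$(Me)_\ell=\sigma y_i/|y_i|=\tau .\tag{7}$$

So $Me$ is constant on the ports of each user, that is, $Me\perp T$. Hence $e^TMu=-u^TMe=0$ for $u\in T$. This proves (i) and one direction of (ii).

Conversely, let $u\in T$ and $Mu\perp T$. Then $u^TMu=0$, so the restriction of $u$ to every transversal is a multiple of $x$. Two transversals that differ in a single port have a port in common, so the multiple is the same throughout a channel. Thus $u=\alpha_ke$ on each channel $k$.

By (7), $(Mu)_\ell=\alpha_k\tau$ at a port of user $(c',\tau)$ on channel $k$. Since $Mu\perp T$, channels that share a user have the same $\alpha_k$. Connectedness gives $u\in\mathbb Re$.

*Step 4: Couplings.* Fix a transversal of channel $(0,+1)$, on which $e=x$, and types $i,j$ with $x_i>0>x_j$. We use these ports in every copy of the cell.

A solo event in cell $v$ increases $e_v^TCe_v$. The event $J_{\mathcal I}$ in cell $v$ decreases it. Neither affects any other $e_{v'}^TCe_w$, so the diagonal values can be adjusted freely.

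For $v\ne w$, consider the contribution of an event to the pair $(e_v^TCe_w,\ e_w^TCe_v)$.

- Put port $i$ of $v$ in role 1 and port $j$ of $w$ in role 2, with the remaining coordinates of $q^\circ$ as the other levels. This contributes $-(\omega_1,\omega_2)$, where $\omega_1,\omega_2\ge0$ and $\omega_1\ne\omega_2$.
- Exchanging $v$ and $w$ contributes $-(\omega_2,\omega_1)$.
- Put the two ports of type $i$ in roles 1 and 2, once in each order, with all other levels $1/2$. Together these contribute a positive multiple of $(1,1)$.

These three vectors positively span $\mathbb R^2$. We can therefore produce $(-W_{vw},0)$ and then cancel the side effects on the diagonal. Summing over the nonzero entries of $W$ proves (iv).

For rational $h$ and $W$, all weights above solve rational linear systems and can be taken rational. ∎

## Appendix C: Proof of Lemma 3

Write $F_v(u)=-Mu_v+\nu\varphi_v(u)$. The function $\varphi_v$ is affine, depends on boundedly many cells, and has bounded coefficients. By Lemma 2(iv),

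$$e^T\varphi_v\Big(\sum_w\alpha_we_w\Big)=f_v(\alpha).\tag{8}$$

We first show that (2) forces $\|u_v-\alpha_ve\|\to0$ uniformly as $\nu\to0$. Otherwise, compactness gives an index $\sigma$ and a point $u\in U^\sigma\setminus\mathbb Re$ such that

$$(Mu)^T(z-u)\ge0\quad\text{for all }z\in U^\sigma .$$

The relative interior of $U^\sigma$ contains a multiple $z_0$ of $e$, namely $0$ or $\pm\frac34e$. By Lemma 2(i), $(Mu)^Tz_0=0$. Taking $z=z_0$ gives $u^TMu\le0$, and so $u^TMu=0$.

The linear function $z\mapsto(Mu)^Tz$ is therefore nonnegative on $U^\sigma$ and vanishes at the relative interior point $z_0$. Hence $Mu\perp T$, contradicting Lemma 2(ii).

Next take $z=\alpha'e$ in (2). Since $e^TMu_v=0$ and $u_v^TMu_v\ge0$, we obtain

$$\varphi_v(u)^T(\alpha'e-u_v)\le\nu .$$

Replacing each $u_w$ by $\alpha_we$ changes the left side by an amount that tends to zero uniformly with $\nu$. By (8), this proves (3). ∎

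## Appendix D: Proof of Theorem 1

### Part (i)

In an $h$-realization, the Jacobian of $-s$ is block diagonal. Its blocks are matrices $J(q)$ and positive scalars. Thus $-\bar s$ is monotone, and the NE set is convex [15].

Let $L_0$ be a Lipschitz constant of $\bar s$, and let $D_0$ be the diameter of $\Phi$. After $O(L_0D_0^2/\mu)$ steps, the extragradient method [16] returns $p$ with $\bar s(z)^T(z-p)\le\mu$ for all $z\in\Phi$. Applying this at $p+t(z-p)$, with $0<t\le1$, gives

$$\bar s(p)^T(z-p)\le\mu/t+tL_0D_0^2 .$$

The right side is at most $\varepsilon$ for suitable polynomially small $t$ and $\mu$. By concavity, $p$ is then an $\varepsilon$-NE.

### Part (ii)

In each case below we choose $\delta$, $\nu$, $\eta$ and $\varepsilon$ in this order, each sufficiently small and rational. Once $\nu$ is fixed, the networks in question form a bounded family, and we realize them by Lemma 1. By Lemma 1(i)–(iii), every NE and every $\varepsilon$-NE then yields a point $u$ satisfying (2) with $\sigma=0$. Thus (3) applies to it.

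**Proof of (F1).** Take $W=\mathrm{Id}$, $\beta=0$ and $\delta=1/16$. For each $\sigma\in\{+,-\}^V$, the variational inequality for $\tilde F$ on $\prod_vU^{\sigma_v}$ has a solution $u$. By Lemma 1(i), it satisfies (2). Taking $\alpha'=\sigma_v1$ in (3) gives

$$|\alpha_v|(1-|\alpha_v|)\le1/16 .\tag{9}$$

Since $|\alpha_v|\ge1/2$, it follows that $|\alpha_v|\ge7/8$, and so $\sigma_v\,e^Tu_v/\|e\|^2\ge13/16$. The additional constraints are therefore inactive. By convexity, $u$ solves the variational inequality on all of $U^V$, and $p(u)$ is an NE.

Every NE also satisfies (9), by (3) with $\sigma=0$. This excludes $7/16\le|\alpha_v|\le9/16$, so no NE has $|e^Tu_v|=\|e\|^2/2$. The $2^{|V|}$ equilibria just found thus lie in distinct components. Finally, $N=O(|V|)$.

**Proof of (F2).** Take $V=\mathbb Z_3$ and $f_v(\alpha)=-\alpha_{v-1}$. In Lemma 1, give every event its own color.

*Uniqueness and instability.* If the second inequality of (3) holds with $\delta=0$ and $\sigma=0$, then $\alpha=0$. Indeed, $\alpha_v\ne0$ forces $\alpha_{v+1}=-\operatorname{sgn}\alpha_v$, which is inconsistent around an odd cycle. By compactness, for small $\delta$ every NE has $u$ close to $0$, and hence in the relative interior of $U^V$. Let $\Pi$ be the orthogonal projection onto $T^V$. All NE are then zeros of $\Pi\tilde F$.

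Consider $Z_\nu=-\Pi A\Pi$ on $T^V$. Decompose $T^V$ into the span of the three vectors $e_v$ and its orthogonal complement. By Lemma 2(i) and (ii), $\Pi(\bigoplus M)\Pi$ has the block form $\operatorname{diag}(0,M_1)$ with $M_1$ invertible. Dividing the first three rows by $\nu$ shows that, locally uniformly in $\mu\in\mathbb C$,

$$\nu^{-3}\det(\nu\mu\,\mathrm{Id}-Z_\nu)\ \longrightarrow\ \det(M_1)\,\det\big(\mu\,\mathrm{Id}-W/\|e\|^2\big)\qquad(\nu\to0).$$

The eigenvalues of $W$ are $-1$ and $\frac12\pm\frac{\sqrt3}2\mathrm i$. By Hurwitz's theorem, for small $\nu$ the map $Z_\nu$ is invertible and has an eigenvalue with positive real part.

Fix such a $\nu$. For small $\eta$, the derivative of $\Pi\tilde F$ is uniformly close to $Z_\nu$ on the convex set $U^V$. Hence $\Pi\tilde F$ is injective there, and the NE $p^*=p(u^*)$ is unique. Moreover, the derivative at $u^*$ has an eigenvalue with positive real part.

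*Any limit of (1) equals $p^*$.* Let $z$ be a vertex of $\Phi$, and write $s_n=s(p(n)\,|\,G(n+1))$. Since projection is nonexpansive,

$$\|p(n+1)-z\|^2\le\|p(n)-z\|^2-2a_ns_n^T(z-p(n))+O(a_n^2).$$

The martingale $\sum_na_n\big(s_n-\bar s(p(n))\big)^T(z-p(n))$ converges almost surely, because $\sum a_n^2<\infty$. So the partial sums of $\sum_na_n\bar s(p(n))^T(z-p(n))$ are bounded above. As $\sum a_n=\infty$, any limit $p$ satisfies $\bar s(p)^T(z-p)\le0$ for all vertices $z$. Thus $p=p^*$.

*The recursion near $p^*$.* For an anchor, the normal cone at its dominant strategy is $\{s_1\ge s_2\ge0\}$. By (4), this cone contains the ball of radius $\gamma/2$ about the anchor's gradient. Nonexpansiveness then shows that the anchor's distance $d_n$ from its dominant strategy obeys $d_{n+1}\le(d_n-a_n\gamma/2)^+$. So the anchors reach these strategies in finite time and remain there.

Suppose that $p(n)\to p^*$. For large $n$, the projections of the other users enforce only their budgets. Their marginal rates are bounded below, so the budgets eventually become tight and stay tight. From then on, $p(n)=p(u(n))$, and (6) gives

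$$u(n+1)=u(n)+a_n\big(\eta^2\,\Pi\tilde F(u(n))+\xi_n\big),\qquad \xi_n=\eta^{-1}\Pi\big(s_n-\bar s(p(n))\big),\tag{10}$$

where the gradients are restricted to the ports.

The noise $\xi_n$ is bounded and has conditional mean zero. For each port $\ell$, the state of a solo event at $\ell$ differs from the base state only in the direct gain of $\ell$. It therefore changes coordinate $\ell$ of $s_n$ and no other. So $\zeta^T\xi_n$ is nonconstant for every unit vector $\zeta\in T^V$. By compactness, there is $c>0$ such that

$$\mathbb E\big[(\zeta^T\xi_n)^+\mid\mathcal F_n\big]\ge c\quad\text{for all unit }\zeta\in T^V,\tag{11}$$

where $\mathcal F_n$ is the history up to time $n$.

*Nonconvergence.* We use the following theorem of Pemantle [13, Theorem 1]. Let

$$u(n+1)=u(n)+a_n\big(\Psi(u(n))+\xi_n\big),$$

with $\Psi$ smooth, $\xi_n$ of conditional mean zero, and $a_n=\Theta(n^{-\kappa})$ for some $1/2<\kappa\le1$. Let $u^*$ be a zero of $\Psi$ at which the derivative has an eigenvalue with positive real part. If the noise is bounded and satisfies (11) whenever $u(n)$ is near $u^*$, then $\Pr(u(n)\to u^*)=0$.

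To apply it, multiply the increments in (10) by a smooth cutoff that equals one near $u^*$ and is supported in the relative interior of $U^V$. Start this modified process from $u(n_0)$ at a deterministic time $n_0$, on the event that the budgets are tight and the anchors have settled. It converges to $u^*$ with probability zero. If $p(n)\to p^*$, then for some $n_0$ the modified process agrees with $u(n)$ forever. A union bound over $n_0$ proves (F2).

**Proof of (F3).** An instance of Pure-Circuit is a set $V$ of nodes, each the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following rules.

- NOT: an input in $\{0,1\}$ is negated.
- NOR: the output is 1 if both inputs are 0, and is 0 if some input is 1.
- PURIFY: at least one of the two outputs lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs.

Finding a solution is PPAD-complete even if each node has total degree at most three [14, Corollary 2.3].

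Use one cell per node, and define $f$ as follows.

| Gate | Inputs | Outputs | Field |
|---|---|---|---|
| NOT | $v$ | $w$ | $f_w=-\alpha_v$ |
| NOR | $v,v'$ | $w$ | $f_w=-1-\alpha_v-\alpha_{v'}$ |
| PURIFY | $v$ | $w,w'$ | $f_w=\alpha_v+\frac14,\quad f_{w'}=\alpha_v-\frac14$ |

Take $\delta=1/16$. The parameters $\nu,\eta,\varepsilon$ and the numbers of channels and states are independent of the instance. The game has rational data and can be constructed in polynomial time.

Given an $\varepsilon$-NE, compute $u$ and then $\alpha$. Assign to node $v$ the value 1 if $\alpha_v\ge3/4$, the value 0 if $\alpha_v\le-3/4$, and $\bot$ otherwise. By (3), $f_w\ge1/4$ forces the value 1, and $f_w\le-1/4$ forces the value 0.

For NOT, an input in $\{0,1\}$ gives $|f_w|\ge3/4$ with the correct sign. For NOR, two inputs 0 give $f_w\ge1/2$, and one input 1 gives $f_w\le-3/4$. For PURIFY, $\alpha_v\ge0$ forces $w$ to be 1, and $\alpha_v\le0$ forces $w'$ to be 0. If $|\alpha_v|\ge3/4$, both outputs copy the input. Hence all gates are satisfied. ∎

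## Appendix E: Proofs of Proposition 1 and Theorem 2

*Proposition 1.* Let the hub have power 1 and the leaves power 0. Denoting the hub by $0$, the nonzero entries of $J$ are

$$J_{00}=\frac{S_0^2}{(1+S_0)^2},\qquad J_{ii}=\frac{S_0^2}{(1+t)^2},\qquad J_{i0}=\frac{S_0t}{(1+t)^2}\quad(i\ge1).$$

For $x_0=1$ and $x_i=-t/(2S_0)$,

$$x^TJx=\frac{S_0^2}{(1+S_0)^2}-\frac{r^2t^2}{4(1+t)^2},$$

which is negative under the stated inequality.

In a realization built from the star, the gains into any receiver on any channel sum to at most $S_0+t$. The matrix $H$ is a direct sum of zero blocks and of stars with $r^2$ entries equal to $t/S_0$. Therefore $H^2=0$, and the largest eigenvalue of $(H+H^T)/2$ is at most $rt/(2S_0)$. ∎

*Theorem 2.* The matrix with off-diagonal entries $\max_kg_{ij}^k/g_{ii}^k$ and zero diagonal is entrywise at most $H$. Its spectral radius is thus at most $\theta$. Part (i) follows from [4]; see also [5, Theorem 1].

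Next, $|\Gamma_{ij}|\le(1+S)H_{ij}$ for $i\ne j$. Hence

$$x^T\Gamma x\ge\|x\|^2-(1+S)\,|x|^TH|x|\ge\big(1-(1+S)\theta\big)\|x\|^2 .$$

Part (ii) follows from [1, Theorem 1].

For (iii), choose positive rationals $S_0<S$ and $\theta_0\le\theta$ with $\theta_0(1+S_0)>1$. Put $t=2\theta_0S_0/r$. For a sufficiently large integer $r$, the gain $t$ is below the prescribed bound on the interference-to-noise ratio, and

$$S_0+t\le S,\qquad 1+t<\theta_0(1+S_0).$$

The second inequality is the condition of Proposition 1. So the star $h=(r,S_0,t)$ is rational and non-monotone, and $\mathcal C(h)\subseteq\mathcal D(S,\theta)$. Theorem 1(ii) completes the proof. ∎
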